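# Sharp Growth Bounds for Wolfe Duality in Multiobjective Problems with Set Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambini and Carosi proved weak duality for a Wolfe-type dual and a mixed dual of a vector program with affine equality constraints. We determine the cost of dropping affinity when weak duality must hold, as in their theorem, for every set constraint, every right-hand side and every direction used in the dual objective. On $\mathbb R^n$, suppose that the Jacobian of the equality constraints never vanishes and that the objective is not a function of one linear form. Then nonaffine equality constraints reduce to a single function $\psi(a^Tx)$ with $|a|=1$, and the objective has exponential type at least $\frac18\int(\psi''/\psi')^2$. This bound is optimal whenever it is finite. For subexponential objectives in this setting, the hypotheses of Cambini and Carosi are therefore necessary. On a slab parallel to the level sets of the constraint, the sharp polynomial order of growth is the best constant in a Hardy-type inequality. For scalar problems with one equality and no inequality constraints, we also obtain a sharp exponential bound with the right-hand side fixed.

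**Keywords:** Vector Optimization, Wolfe Duality, Set Constraints, Generalized Concavity, Liouville Theorems.

**Mathematics Subject Classification (2020)** 90C29, 90C46, 26B25

## 1. Introduction

Much work on the dual of Wolfe (1961) has aimed at weakening its convexity assumptions. Weak duality survives for pseudoconvex Lagrangians (see Mond and Weir (1981)) and for invex data (Hanson (1981)). Martin (1985) characterized the programs for which it holds; see also Craven (2002). These characterizations concern a single program without a set constraint, and they give no estimate of the size of the admissible functions.

Cambini and Carosi (2002) study a vector program with objective $f$, inequality constraints $g$, equality constraints $h$ and an arbitrary set constraint. They introduce four duals. For $D_3$ and $D_4$ the map $h$ may be nonlinear. For $D_1$ and $D_2$, whose objectives contain $h$, they take $h$ affine and $f$ concave with respect to the ordering cone. We ask how far these assumptions can be relaxed while the whole conclusion of their weak duality theorem is kept.

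The answer depends on the growth of $f$. Suppose that the domain is $\mathbb R^n$, that the Jacobian of $h$ never vanishes, and that $f$ is not a function of one linear form. If $f$ is a polynomial, or grows more slowly than every exponential, no assumption can be relaxed (Corollary 3.1). Nonaffine constraints become possible at exponential growth, and we compute the exact threshold for each of them (Theorems 3.1 and 3.2). For $h(x)=x_1+x_1^3$ it is the exponential type $\sqrt3\pi/4$.

On a slab the threshold can be polynomial (Theorem 3.3). For $h(x)=x_1^2$ on the half-plane $x_1>0$, an admissible objective that depends on $x_2$ has order at least four in $x_2$, and $-x_2^4/x_1$ is admissible. Theorem 3.4 treats scalar problems in which only the set constraint varies.

The closest earlier results concern quasiconvex functions. Crouzeix (1977) showed that a function is convex if all its linear perturbations are quasiconvex. Khanh and Lassonde (2014) showed that, on an open convex set, the multiples of one nonzero linear form suffice. Our problem leads to perturbations by the multiples of an unknown nonlinear function, whose linearity has to be proved. Páles (2012) proved that maps preserving open segments are linear fractional when their range is not contained in a line. Our bounds concern the case of a range contained in a line, where that rigidity fails. We know of no earlier growth bounds of this kind.

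Section 2 reduces duality to a concavity property along lines. Section 3 contains the lower bounds and the matching examples, and Section 4 discusses the hypotheses.

## 2. Definitions and preliminary results

**Definition 2.1 (Primal Problem)**
$$P:\qquad C\text{-}\max f(x)\quad\text{subject to}\quad g(x)\in V,\quad h(x)=0,\quad x\in X.$$

Throughout, $A\subseteq\mathbb R^n$ is open and convex, $n\ge2$, and $X\subseteq A$. The maps $f:A\to\mathbb R^s$ and $g:A\to\mathbb R^m$ are continuous and Gâteaux differentiable, and $h:A\to\mathbb R^p$ is of class $C^1$. The cones $C$ and $V$ are closed, convex, pointed and solid, with positive polars $C^+$ and $V^+$. Norms are Euclidean, and we write $x=(x_1,\bar x)$.

**Definition 2.2 (Dual Problems)** Let $c\in\operatorname{Int}(C)$. Problem $D_1$ is to $C$-minimize
$$L_1=f(x)+\frac{c}{\alpha_f^Tc}\,[\alpha_g^Tg(x)+\alpha_h^Th(x)]$$
over $x\in A$, $\alpha_f\in C^+\setminus\{0\}$, $\alpha_g\in V^+$ and $\alpha_h\in\mathbb R^p$ such that
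$$[\alpha_f^TJ_f(x)+\alpha_g^TJ_g(x)+\alpha_h^TJ_h(x)](y-x)\le0\qquad\forall y\in\operatorname{Cl}(X).$$
Problem $D_2$ has the additional constraint $\alpha_g^Tg(x)\le0$, and its objective $L_2$ is $L_1$ without the term $\alpha_g^Tg(x)$. *Weak duality* means that $f(y)\notin L_j+\operatorname{Int}(C)$ for all feasible points of $P$ and $D_j$.

**Definition 2.3** Let $j\in\{1,2\}$. The triple $(f,g,h)$ has property

- $(GC_j)$ if $h$ is affine, $\alpha^Tf$ is concave for all $\alpha\in C^+$, and $\gamma^Tg$ is concave (for $j=1$) or quasiconcave (for $j=2$) for all $\gamma\in V^+$;
- $(W_j)$ if weak duality between $P$ and $D_j$ holds for the data $(f,g-b_g,h-b_h)$, for all $b_g\in\mathbb R^m$, $b_h\in\mathbb R^p$, $X\subseteq A$ and $c\in\operatorname{Int}(C)$.

Since $(GC_j)$ is unaffected by $b_g$ and $b_h$, Theorem 3.1 of Cambini and Carosi (2002) gives the following statement.

**Theorem 2.1** *For $j\in\{1,2\}$, $(GC_j)$ implies $(W_j)$.*

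For $x,y\in A$ and a map $q$, put $\Delta q=q(y)-q(x)$ and $\delta q=J_q(x)(y-x)$. We use the standard scalarization
$$m_c(u)=\min\{\alpha^Tu:\ \alpha\in C^+,\ \alpha^Tc=1\}.$$
It satisfies $m_c(u+tc)=m_c(u)+t$. It is nonnegative exactly on $C$ and positive exactly on $\operatorname{Int}(C)$.

Suppose that $\alpha_f\in C^+$, $\alpha_f^Tc=1$, $\alpha_g\in V^+$ and
$$\alpha_f^T\delta f+\alpha_g^T\delta g+\alpha_h^T\delta h<0.\tag{2.1}$$
Taking $b_g=g(y)$, $b_h=h(y)$ and a small closed ball $X$ centred at $y$, we obtain (1)
$$(W_1)\ \Longrightarrow\ m_c(\Delta f)+\alpha_g^T\Delta g+\alpha_h^T\Delta h\le0,\tag{2.2}$$
$$(W_2)\text{ and }\alpha_g^T\Delta g\ge0\ \Longrightarrow\ m_c(\Delta f)+\alpha_h^T\Delta h\le0.\tag{2.3}$$
For $\alpha_g=0$ the two conclusions coincide.

**Proposition 2.1** *Let $A=\mathbb R^n$, let $J_h(x)\ne0$ for all $x$, and let $(W_1)$ or $(W_2)$ hold. Then $h$ is affine, or*
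$$h(x)=h_0+\psi(a^Tx)\,w\tag{2.4}$$
*with $|a|=1$, $w\neq0$, $\psi\in C^1$ and $\psi'>0$.*

*Proof.* Take $\alpha_g=0$ and $\alpha_h=N\beta$ with $N\to+\infty$. This shows that $\beta^T\delta h<0$ implies $\beta^T\Delta h\le0$. Hence $\beta^Th$ is quasiconcave for every $\beta\in\mathbb R^p$, and so it is also quasiconvex. Its nontrivial sublevel sets are nested half-spaces, so it is a monotone function of one linear form. In particular $h_i(x)=\psi_i(a_i^Tx)$.

Suppose that two nonconstant components, say $h_1$ and $h_2$, have independent vectors $a_1,a_2$. The gradient $\psi_1'(t_1)a_1+\psi_2'(t_2)a_2$ of $h_1+h_2$ stays in a fixed one-dimensional subspace as $(t_1,t_2)$ ranges over $\mathbb R^2$. This forces $\psi_1'$ and $\psi_2'$ to be constant. Any other nonconstant component can be paired with $h_1$ or $h_2$, so $h$ is affine.

Otherwise $h(x)=\Psi(a^Tx)$, and every $\beta^T\Psi$ is monotone. By separation, $\Psi(t)$ lies on the segment $[\Psi(t_1),\Psi(t_2)]$ whenever $t_1<t<t_2$. The range of $h$ therefore lies in a line, and $J_h\neq0$ gives (2.4). ∎

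From now on $A=\{x:a^Tx\in I\}$, where $|a|=1$ and $I$ is an open interval, possibly unbounded. The letter $\psi$ denotes a function in $C^1(I)$ with $\psi'>0$. A line is *transversal* if it can be written as $x_0+tv$ with $a^Tx_0=0$ and $a^Tv=1$.

**Definition 2.4** A continuous function $q:A\to\mathbb R$ is *$\psi$-concave* if, on every transversal line, $q(x_0+tv)$ is a concave function of $\psi(t)$. It is *$\psi$-convex* if $-q$ is $\psi$-concave.

Let $q$ be $\psi$-concave. Then $q+\lambda\psi(a^T\cdot)$ is quasiconcave for each $\lambda\in\mathbb R$, because every segment is a limit of transversal segments. Also, $q$ is concave on each hyperplane $a^Tx=t$. Indeed, for $x,y$ in that hyperplane, apply the definition at the midpoint of $[x,y+\varepsilon a]$ and use
$$\frac{\psi(t+\varepsilon/2)-\psi(t)}{\psi(t+\varepsilon)-\psi(t)}\to\frac12 .$$
In particular, for affine $\psi$ the notion is ordinary concavity.

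Regard $\psi$ as the function $\psi(a^Tx)$ on $A$. Put $\rho=\Delta\psi/\delta\psi>0$ if $a^Tx\ne a^Ty$, and $\rho=1$ otherwise. For continuous, Gâteaux differentiable $q$, $\psi$-concavity is equivalent to the tangent inequality (2)
$$\Delta q\le\rho\,\delta q\qquad\forall x,y\in A.\tag{2.5}$$

**Proposition 2.2** *Let $j\in\{1,2\}$.*

*i) Suppose that $(W_j)$ holds and that $\beta^Th-\psi$ is constant for some $\beta$. Then $\alpha^Tf$ is $\psi$-concave for all $\alpha\in C^+$. For all $\gamma\in V^+$, the function $\gamma^Tg$ is $\psi$-concave if $j=1$ and quasiconcave if $j=2$.*

*ii) If $h$ has the form (2.4), these properties of $f$ and $g$ imply $(W_j)$.*

*Proof.* i) Let $a^Tx\neq a^Ty$. In (2.1) take $\alpha_f$ attaining $m_c(\delta f)$, $\alpha_g=0$ and $\alpha_h=\lambda\beta$, where $\lambda\,\delta\psi=-m_c(\delta f)-\varepsilon$. Letting $\varepsilon\downarrow0$ gives $m_c(\Delta f)\le m_c(\rho\,\delta f)$. Thus
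$$\Delta f+c\in C\ \Longrightarrow\ \rho\,\delta f+c\in C$$
for all $c\in\operatorname{Int}(C)$, and by closedness for all $c\in C$. If $\alpha$ spans an extreme ray of $C^+$, it follows that
$$\begin{aligned}\rho\,\alpha^T\delta f&\ge-\inf\{\alpha^Tc:\ c\in C,\ \Delta f+c\in C\}\\&=\min\{\gamma^T\Delta f:\ \gamma\in C^+,\ \alpha-\gamma\in C^+\}=\min\{0,\alpha^T\Delta f\}.\end{aligned}$$
The first equality is conic duality, which applies because the first program is strictly feasible. The second holds because extremality forces $\gamma\in[0,1]\alpha$.

Write $\alpha^Tf$ on a transversal line as $Q(\tau)$, where $\tau=\psi(t)$. We have proved that
$$Q'(\tau)(\tau'-\tau)\ge\min\{0,Q(\tau')-Q(\tau)\}\qquad\forall\tau,\tau'.$$
Suppose that $Q$ is not concave. Then for some $\kappa$ and some compact interval, the minimum of $Q(\tau)-\kappa\tau$ is smaller than both end values. A small perturbation allows us to assume $\kappa\ne0$. At a minimizer $\tau$ we have $Q'(\tau)=\kappa$, and the endpoint $\tau'$ with $\kappa(\tau'-\tau)<0$ violates the last inequality. So $Q$ is concave. Since the extreme rays generate $C^+$, the claim about $f$ follows.

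Case $j=1$) Use $(\alpha_g,\alpha_h)=N(\gamma,\lambda\beta)$ in (2.2) with $N\to+\infty$. Then $\gamma^T\delta g+\lambda\delta\psi<0$ implies $\gamma^T\Delta g+\lambda\Delta\psi\le0$. This gives (2.5) for $\gamma^Tg$ on transversal lines.

Case $j=2$) Suppose that $\gamma^T\Delta g\ge0>\gamma^T\delta g$. Choose $\lambda$ with $m_c(\Delta f)+\lambda\Delta\psi>0$. Then $\alpha_h=\lambda\beta$ and $\alpha_g=N\gamma$ contradict (2.3) for large $N$. Hence $\gamma^Tg$ is quasiconcave on transversal lines, and on $A$ by continuity.

ii) The assumptions are invariant under shifts, so let $b_g=0$ and $b_h=0$. Let $y$ be primal feasible and $(x,\alpha_f,\alpha_g,\alpha_h)$ dual feasible. Note that $\Delta h=\rho\,\delta h$. For $j=1$,
$$\alpha_f^T(f(y)-L_1)\le\alpha_f^T\Delta f+\alpha_g^T\Delta g+\alpha_h^T\Delta h\le\rho\,(\alpha_f^T\delta f+\alpha_g^T\delta g+\alpha_h^T\delta h)\le0.$$
For $j=2$ we have $\alpha_g^T\Delta g\ge0$, hence $\alpha_g^T\delta g\ge0$, and the same chain holds without the terms in $g$. ∎

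## 3. Growth of the objective function

**Definition 3.1** If $\psi'\in W^{1,2}_{\rm loc}(I)$, put $k=\psi''/\psi'$ and
$$E(\psi)=\frac18\int_Ik^2\,dt,\qquad d(\psi)=\sup_{0\ne\varphi\in C_c^\infty(I)}\frac{\int_I(\varphi'+k\varphi/2)^2\,dt}{\int_I\varphi'^2\,dt}.$$
Otherwise put $E(\psi)=d(\psi)=+\infty$. For $f$ defined on $\mathbb R^n$, put
$$\operatorname{type}(f)=\limsup_{R\to\infty}\frac1R\log^+\max_{|x|\le R}|f(x)|.$$

We have $E(\psi)=0$ exactly when $\psi$ is affine. Rapidly oscillating test functions show that $d(\psi)\ge1$.

### 3.1 An integral inequality

In this subsection, $\alpha^Tf$ is $\psi$-concave for all $\alpha\in C^+$, and $f$ is not a function of $a^Tx$ alone. Fix a transversal line $x_0+tv$.

Since $C^+$ spans $\mathbb R^s$, there is a unit vector $\alpha\in C^+$ such that $\alpha^Tf$ is nonconstant on some hyperplane $a^Tx=t_1$. It is concave there. So there is a unit vector $v_0\perp a$ such that
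$$F(t,z)=-\alpha^Tf(x_0+tv+zv_0)$$
satisfies $F(t_1,z)\to+\infty$ as $z\to+\infty$. The function $F$ is $\psi$-convex on $I\times\mathbb R$.

The same limit holds for every $t_2\in I$. Otherwise the convex function $F(t_2,\cdot)$ is nonincreasing. For large $r$, the part of $\{F\le r\}$ between $t_1$ and $t_2$ is then a closed convex set containing $(t_1,0)$ and an upward vertical ray. It must contain the upward ray from $(t_1,0)$, a contradiction.

On the open set $\Omega=\{(t,r):t\in I,\ r>F(t,0)\}$ define
$$Z(t,r)=\sup\{z:F(t,z)\le r\},\qquad U(t,\sigma)=\log Z(t,e^\sigma).$$
The number $Z(t,r)$ is the unique positive solution of $F(t,z)=r$. The function $Z$ is continuous, and in $r$ it is increasing, concave and unbounded. Since each set $\{F-\lambda\psi\le\mu\}$ is convex,
$$t\mapsto Z(t,\mu+\lambda\psi(t))\ \text{ is concave on every interval where it is defined.}\tag{3.1}$$
In particular $Z$ is separately concave, hence locally Lipschitz. Concavity and positivity give, almost everywhere,
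$$\begin{aligned}|U_t(t,\sigma)|\le1/R\quad&\text{if }(t-R,t+R)\times\{e^\sigma\}\subset\Omega,\\0\le U_\sigma(t,\sigma)\le2\quad&\text{if }e^\sigma\ge2|F(t,0)|.\end{aligned}\tag{3.2}$$

Below, $\sigma_0$ is any sufficiently large fixed number, $\sigma_1>\sigma_0$, and $K$ denotes constants independent of $\sigma_1$. Let $t_0\in I$ and let $\omega$ be integrable with compact support in $I$. By (3.2),
$$\int_{\sigma_0}^{\sigma_1}\!\!\int_I\omega\,U_\sigma\,dt\,d\sigma=U(t_0,\sigma_1)\int_I\omega\,dt+O(1).\tag{3.3}$$

**Lemma 3.1** *Under the assumptions of this subsection, $\psi'\in W^{1,2}_{\rm loc}(I)$, and for all $\varphi,\eta\in C_c^\infty(I)$*
$$\int_{\sigma_0}^{\sigma_1}\!\!\int_I\Big[(\varphi U_t+\eta U_\sigma)^2-2\varphi\varphi'U_t+(k\varphi\eta-\eta^2)U_\sigma\Big]dt\,d\sigma\le K.\tag{3.4}$$

*Proof.* Step 1) For $\zeta\in C_c^\infty(\Omega)$ define, with integrals in $dt\,dr$,
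$$\mu_0(\zeta)=\iint Z_t\zeta_t,\qquad\mu_1(\zeta)=\iint\psi'(Z_t\zeta_r+Z_r\zeta_t),\qquad\mu_2(\zeta)=\iint\psi'^2Z_r\zeta_r.$$
The $C^1$ change of variables $r=\mu+\lambda\psi(t)$ preserves area and turns $\partial_t+\lambda\psi'\partial_r$ into $\partial_t$. Hence (3.1) gives, for $\zeta\ge0$ and all $\lambda$,
$$(\mu_0+\lambda\mu_1+\lambda^2\mu_2)(\zeta)=\iint(Z_t+\lambda\psi'Z_r)(\zeta_t+\lambda\psi'\zeta_r)\ge0.$$

Nonnegative distributions are measures, so each $\mu_i$ is a signed Radon measure. Let $\omega_i$ be its density with respect to $|\mu_0|+|\mu_1|+|\mu_2|$. Almost everywhere, $\omega_0+\lambda\omega_1+\lambda^2\omega_2\ge0$ for all rational $\lambda$, and hence for all real $\lambda$. Therefore
$$\mu_0(\xi_1^2)+\mu_1(\xi_1\xi_2)+\mu_2(\xi_2^2)\ge0\qquad\forall\xi_1,\xi_2\in C_c(\Omega).\tag{3.5}$$
By mollification, the formulas defining $\mu_i(\zeta)$ remain valid for $\zeta\in C_c(\Omega)\cap W^{1,1}(\Omega)$.

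Step 2) Let $J$ be an open interval with compact closure in $I$, and take $\varphi\in C_c^\infty(I)$ equal to $1$ on $J$. Let $\chi(r)\ge0$ be a nonzero test function supported above the maximum of $F(\cdot,0)$ on $\operatorname{supp}\varphi$.

Let $\eta\in C_c^\infty(J)$ have $L^2$ norm $1$. The numbers $\mu_2(\eta^2\chi)$ are bounded uniformly in $\eta$. By (3.5) with $\xi_1=\varphi\sqrt\chi$ and $\xi_2=\pm\eta\sqrt\chi$, so are the numbers
$$\mu_1(\eta\chi)=\iint\psi'Z_t\,\eta\chi'+\int_J\psi'\Lambda\,\eta'\,dt,\qquad\text{where}\quad\Lambda(t)=\int Z_r\chi\,dr=-\int Z\chi'\,dr.$$
The first term is uniformly bounded as well. Hence $\psi'\Lambda\in W^{1,2}(J)$. Since $\Lambda$ is positive and Lipschitz on $\operatorname{Cl}(J)$, we get $\psi'\in W^{1,2}(J)$.

Step 3) Now let $\varphi,\eta\in C_c^\infty(I)$ be arbitrary. Let $\chi\ge0$ be a test function of $\sigma=\log r$ supported in $(\sigma_0,\sigma_1)$. Put
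$$\xi_1=\varphi\sqrt{\frac{\chi}{rZ}},\qquad\xi_2=\frac{r\eta}{\psi'}\sqrt{\frac{\chi}{rZ}}.$$
By Step 2, the functions $\xi_1^2$, $\xi_1\xi_2$ and $\xi_2^2$ belong to $W^{1,1}$. With integrals in $dt\,d\sigma$, differentiation gives
$$\begin{aligned}\mu_0(\xi_1^2)&=\iint\chi\,(2\varphi\varphi'U_t-\varphi^2U_t^2),\\\mu_1(\xi_1\xi_2)&=\iint\big[\chi'\varphi\eta U_t+\chi(\varphi\eta)'U_\sigma-\chi k\varphi\eta U_\sigma-2\chi\varphi\eta U_tU_\sigma\big],\\\mu_2(\xi_2^2)&=\iint\eta^2(\chi'U_\sigma+\chi U_\sigma-\chi U_\sigma^2).\end{aligned}$$
Two integrations by parts show that $\iint\chi(\varphi\eta)'U_\sigma=\iint\chi'\varphi\eta U_t$. So, by (3.5), the integral of $\chi$ times the bracket in (3.4) is at most
$$\iint\chi'\,(2\varphi\eta U_t+\eta^2U_\sigma).$$
By (3.2) this is at most $K\int|\chi'|$. Let $\chi$ increase to the indicator of $(\sigma_0,\sigma_1)$ with $\int|\chi'|=2$. ∎

### 3.2 Problems on the whole space

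**Theorem 3.1** *Let $A=\mathbb R^n$, let $J_h(x)\neq0$ for all $x$, and suppose that $f$ is not a function of one linear form. Suppose that $(W_1)$ or $(W_2)$ holds and that $h$ is not affine. Then $h$ has the form (2.4), and:*

*i) $\operatorname{type}(f)\ge E(\psi)>0$;*

*ii) on every transversal line, $M(R)=\max_{|t|\le R}|f(x_0+tv)|$ satisfies*
$$\int_1^\infty\frac{\log^+M(R)}{R^2}\,dR=+\infty.$$

*Proof.* By Propositions 2.1 and 2.2, Subsection 3.1 applies with $I=\mathbb R$. Put
$$T(\sigma)=\sup\{T:\ F(t,0)<e^\sigma\text{ for }|t|<T\}.$$
This function may take the value $+\infty$. It is nondecreasing and tends to $+\infty$.

Fix $0<\theta<E(\psi)$. The supremum of $\int(k\eta-\eta^2)$ over test functions is $2E(\psi)$, so we can choose $\eta$ with $N=\int(k\eta-\eta^2)>2\theta$. Choose $L$ and $\varphi\in C_c^\infty(-L,L)$ such that $\varphi=1$ on $\operatorname{supp}\eta$ and $\int|(\varphi^2)'|=2$.

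By (3.2), $|U_t|\le1/(T(\sigma)-L)$ on $[-L,L]$. Dropping the square in (3.4) and using (3.3), we obtain
$$N\,U(0,\sigma_1)\le2\int_{\sigma_0}^{\sigma_1}\frac{d\sigma}{T(\sigma)-L}+K.\tag{3.6}$$
Since $T(\sigma)\to\infty$ and $N>2\theta$, it follows that (3)
$$\theta\log Z(0,e^{\sigma_1})\le\int_{\sigma_0}^{\sigma_1}\frac{d\sigma}{T(\sigma)}+K.\tag{3.7}$$

i) Take $x_0=0$ and $v=a$, and suppose that $\operatorname{type}(f)<\kappa<\infty$. For large $\sigma$ we have $F<e^\sigma$ on the disc of radius $\sigma/\kappa$ about the origin. Thus $T(\sigma)\ge\sigma/\kappa$ and $Z(0,e^\sigma)\ge\sigma/\kappa$. Now (3.7) gives $\theta\log\sigma_1\le\kappa\log\sigma_1+K$, so $\theta\le\kappa$. This proves i).

ii) We may assume $\sigma_0\ge0$ and $T(\sigma_0)\ge1$. If $R>T(\sigma)$, then $\sigma\le\log M(R)$. Therefore
$$\int_{\sigma_0}^\infty\frac{d\sigma}{T(\sigma)}=\int_{\sigma_0}^\infty\!\!\int_{T(\sigma)}^\infty\frac{dR}{R^2}\,d\sigma\le\int_1^\infty\frac{\log^+M(R)}{R^2}\,dR.$$
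The left side is infinite by (3.7), because $Z(0,\cdot)$ is unbounded. ∎

**Corollary 3.1** *Let $A=\mathbb R^n$, let $J_h(x)\ne0$ for all $x$, and suppose that $f$ is not a function of one linear form. Suppose that $\operatorname{type}(f)=0$, or that the integral in Theorem 3.1 ii) converges on some line on which $h$ is not constant. Then $(W_j)$ is equivalent to $(GC_j)$ for $j\in\{1,2\}$.*

*Proof.* If $(W_j)$ holds, then $h$ is affine by Theorem 3.1. Proposition 2.2 i) with $\psi(t)=t$ gives the rest of $(GC_j)$. The converse is Theorem 2.1. ∎

The examples below use the following test. If $\psi'$ and $W'$ are locally absolutely continuous, then
$$\Big(\frac{(e^W)'}{\psi'}\Big)'=\frac{e^W}{\psi'}\,(W''+W'^2-kW').\tag{3.8}$$
So $e^W$ is a convex function of $\psi$ whenever the last factor is nonnegative almost everywhere. We fix $c_0\in\operatorname{Int}(C)$.

**Theorem 3.2** *Let $A=\mathbb R^n$, $g=0$ and $h(x)=\psi(x_1)$, where $0<E(\psi)<\infty$. For every $\varepsilon>0$ there is a $C^1$ objective $f$ such that $(W_1)$ and $(W_2)$ hold and $\operatorname{type}(f)\le E(\psi)+\varepsilon$. It is not a function of one linear form, and $\alpha^Tf$ is not concave for any $\alpha\in C^+\setminus\{0\}$.*

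*Proof.* Put
$$B(t)=\frac18\int_{\mathbb R}(|t-\tau|-|\tau|)\,k(\tau)^2\,d\tau,\qquad W(x)=B(x_1)+\varepsilon\sqrt{1+|\bar x|^2}.$$
Then $B''=k^2/4$ and $|B(t)|\le E(\psi)|t|$. On every transversal line $W''\ge k^2/4$, so
$$W''+W'^2-kW'\ge(W'-k/2)^2\ge0.$$
Hence $e^W$ is $\psi$-convex. By Proposition 2.2 ii), the objective
$$f(x)=\big(\lambda\psi(x_1)-e^{W(x)}\big)c_0$$
gives $(W_1)$ and $(W_2)$ for every $\lambda\in\mathbb R$.

The Cauchy–Schwarz inequality gives $|\log\psi'(t)-\log\psi'(0)|\le\sqrt{8E(\psi)|t|}$. So $\psi$ has type zero, and $\operatorname{type}(f)\le E(\psi)+\varepsilon$.

Since $\psi$ is not affine, we can choose $\lambda$ so that $\lambda\psi-e^W$ is not concave on the $x_1$-axis. Its gradient is then nonzero at some point of that axis, where it is parallel to the axis. Off the axis the gradient is not parallel to it. Thus $f$ is not a function of one linear form. ∎

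For $\psi(t)=t+t^3$ we have $k=6t/(1+3t^2)$ and $E(\psi)=\sqrt3\pi/4$, the value quoted in the Introduction.

### 3.3 Problems on a slab

**Theorem 3.3** *Let $A=I\times\mathbb R^{n-1}$ and $h(x)=\psi(x_1)$.*

*i) If $(W_1)$ or $(W_2)$ holds and $f$ is not a function of $x_1$ alone, then for every $t_0\in I$*
$$\liminf_{R\to\infty}\frac{\log\max_{|\bar x|\le R}|f(t_0,\bar x)|}{\log R}\ge d(\psi).$$

*ii) If $1<d<\infty$ and $d\ge d(\psi)$, there is a positive $u\in C^1(I)$ such that $(W_1)$ and $(W_2)$ hold for $g=0$ and*
$$f(x)=-\Big(\frac{|\bar x|}{u(x_1)}\Big)^dc_0.$$

*Proof.* i) Apply Subsection 3.1 to the $x_1$-axis, and let $0<d<d(\psi)$. Choose $\varphi$ with $\int(\varphi'+k\varphi/2)^2>d\int\varphi'^2$. If $\eta$ is close enough to $\varphi'+k\varphi/2$ in $L^2$, then
$$N=\int(2\varphi'\eta+k\varphi\eta-\eta^2)>d\int\varphi'^2.$$
The bracket in (3.4) equals
$$(\varphi U_t+\eta U_\sigma-\varphi')^2-\varphi'^2+(2\varphi'\eta+k\varphi\eta-\eta^2)U_\sigma.$$
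By (3.3), $N\,U(t_0,\sigma_1)\le\sigma_1\int\varphi'^2+K$. Hence $Z(t_0,r)\le Kr^{1/d}$ for large $r$. Equivalently, $F(t_0,z)\ge(z/K)^d$ for large $z$, which proves i).

ii) Lemma A.1 provides a locally absolutely continuous solution on $I$ of
$$Y'+Y^2+\frac{(Y+k/2)^2}{d-1}=0.\tag{3.9}$$
Put $u=\exp\int Y$. On a transversal line, $|\bar x|$ is a convex function $q(t)$ that vanishes identically or at most once. Where $q>0$, put $W=d\log(q/u)$ and $\vartheta=q'/q-Y$. From $q''\ge0$ and (3.9),
$$\begin{aligned}W''+W'^2-kW'&\ge d\big[-(\vartheta+Y)^2-Y'+d\vartheta^2-k\vartheta\big]\\&=d(d-1)\Big(\vartheta-\frac{Y+k/2}{d-1}\Big)^2\ge0.\end{aligned}$$
The function $(q/u)^d$ is of class $C^1$ also at a zero of $q$, because $d>1$. By (3.8) it is a convex function of $\psi$, and Proposition 2.2 ii) applies. ∎

**Example 3.1** Let $I=(0,\infty)$ and $\psi(t)=t^\nu$ with $\nu>1$. Integration by parts gives
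$$\int(\varphi'+k\varphi/2)^2=\int\varphi'^2+\frac{\nu^2-1}{4}\int\frac{\varphi^2}{t^2}.$$
The constant in Hardy's inequality $\int\varphi^2/t^2\le4\int\varphi'^2$ is sharp, so $d(\psi)=\nu^2$. For $d=\nu^2$, equation (3.9) has the solution $Y=(\nu-1)/(2\nu t)$. The least order is therefore attained by
$$f(x)=-|\bar x|^{\nu^2}\,x_1^{-\nu(\nu-1)/2}\,c_0.$$

**Example 3.2** Let $\psi(t)=e^t$ on an interval of length $L$. The sharp inequality $\int\varphi^2\le(L/\pi)^2\int\varphi'^2$ gives $d(\psi)=1+L^2/(4\pi^2)$.

### 3.4 Scalar problems with a fixed right-hand side

With one objective, varying $X$ alone already forces exponential growth. For $\psi$ defined on $\mathbb R$ with $\psi(0)=0$, put
$$\ell(t)=\frac{t\psi'(t)}{\psi(t)},\qquad E_0(\psi)=\frac12\int_{\mathbb R}\frac{\ell-1-\log\ell}{t^2}\,dt.$$
The integrand is nonnegative, and $E_0(\psi)=0$ only if $\psi$ is linear.

**Theorem 3.4** *Let $A=\mathbb R^n$, $s=p=1$, $C=\mathbb R_+$ and $g=0$.*

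*i) Suppose that $\nabla h$ never vanishes, that $f$ is not constant on $H=\{h=0\}$, and that weak duality between $P$ and $D_1$ holds for every $X$. Then, after a translation, $h(x)=\psi(a^Tx)$ with $|a|=1$, $\psi(0)=0$ and $\psi'>0$. Moreover, $\operatorname{type}(f)\ge E_0(\psi)$.*

*ii) For every such $h$ with $E_0(\psi)<\infty$ and every $\varepsilon>0$, some differentiable $f$ satisfies the assumptions of i) and has type at most $E_0(\psi)+\varepsilon$.*

*Proof.* i) Step 1) For $y\in H$, the choice $X=\{y\}$ gives
$$\delta f+\lambda\delta h\le0\ \Longrightarrow\ \Delta f+\lambda\Delta h\le0\qquad\forall x\in\mathbb R^n,\ \forall\lambda\in\mathbb R.\tag{3.10}$$
Taking $|\lambda|$ large yields $\delta h\,\Delta h\ge0$. So $|h|$ is nondecreasing on every ray starting in $H$, and $H$ is convex. Since $H$ is also a closed $C^1$ hypersurface without boundary, it is a hyperplane.

After a translation, $H=\{a^Tx=0\}$ and $h$ has the sign of $a^Tx$. Every transversal line meets $H$, so $h$ is nondecreasing in $t$ on it. By continuity $h=\psi(a^Tx)$, and $\psi'>0$ because $\nabla h\ne0$.

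For $y\in H$ and $t=a^Tx\ne0$, take $\lambda=-\delta f/\delta h$ in (3.10). This gives
$$\Delta f\le\delta f/\ell(t).\tag{3.11}$$
Equivalently, on each transversal line through $y$, the quotient
$$\frac{f(y+tv)-f(y)}{\psi(t)}\tag{3.12}$$
has nonpositive derivative for $t\ne0$. It has a limit at $t=0$, so it is nonincreasing on all of $\mathbb R\setminus\{0\}$. Compare its values at the points $y\pm(w+\varepsilon a)$, where $w\perp a$, and let $\varepsilon\downarrow0$. This shows that $f$ is midpoint concave, hence concave, on $H$.

Step 2) Choose a unit vector $v_0\perp a$ such that $F(t,z)=-f(ta+zv_0)$ satisfies $F(0,z)\to+\infty$ as $z\to+\infty$. Define $Z$, $U$ and $T$ by the same formulas as before.

Let $t\neq0$, $0<b<1$ and $\vartheta=\psi(bt)/\psi(t)$. For large $r_0$ and $r$, the monotonicity of (3.12) gives
$$Z\big(bt,(1-\vartheta)r_0+\vartheta r\big)\ge(1-b)Z(0,r_0)+bZ(t,r).\tag{3.13}$$
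It also shows that a segment joining two points of $\{F\le r\}$ on opposite sides of $t=0$ crosses that line inside $\{F\le r\}$. Together with the case $r_0=r$ of (3.13), this implies that $Z(t,r)$ is finite for $|t|<T(\log r)$ and that $(Z(t,r)-Z(0,r))/t$ is nonincreasing there. Since $Z>0$, for such $t$ we obtain
$$Z(t,r)+Z(-t,r)\le2Z(0,r),\qquad\Big|\frac{Z(t,r)}{Z(0,r)}-1\Big|\le\frac{|t|}{T(\log r)}.\tag{3.14}$$

For large $\sigma$, the function $U(0,\cdot)$ is Lipschitz as in (3.2), and $U(t,\sigma)-U(0,\sigma)$ is bounded by (3.14). So for fixed $t$ and $\nu$,
$$\int_{\sigma_0}^{\sigma_1}\big[U(t,\sigma+\nu)-U(t,\sigma)\big]d\sigma=\nu\,U(0,\sigma_1)+O(1).\tag{3.15}$$

Step 3) Put $G(t)=\int_{\sigma_0}^{\sigma_1}[U(t,\sigma)-U(0,\sigma)]\,d\sigma$. In (3.13) take $r_0=e^\sigma(1-b)/(1-\vartheta)$ and $r=e^\sigma b/\vartheta$. Take logarithms, use their concavity, and integrate in $\sigma$. By (3.15),
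$$\frac{G(bt)}{|bt|}-\frac{G(t)}{|t|}\ge\frac1{|bt|}\Big[b\log\frac b\vartheta+(1-b)\log\frac{1-b}{1-\vartheta}\Big]U(0,\sigma_1)-K.\tag{3.16}$$
Fix $L>1$. As $b\to1$, uniformly for $1/L\le|t|\le L$, we have $1-\vartheta=(1-b)(\ell(t)+o(1))$. The bracket in (3.16) is then $(1-b)(\ell-1-\log\ell+o(1))$.

Sum (3.16) over consecutive points of partitions of $[1/L,L]$ and $[-L,-1/L]$. We get
$$N\,U(0,\sigma_1)\le L\,[G(1/L)+G(-1/L)]-\frac{G(L)+G(-L)}{L}+K,$$
where $N$ tends to $\int_{1/L\le|t|\le L}(\ell-1-\log\ell)\,t^{-2}dt$ as the mesh tends to zero. Given $0<\theta<E_0(\psi)$, fix $L$ and the partitions so that $N>2\theta$, and then take $\sigma_0$ large.

By (3.14) and the inequality $-\log(1-\xi)\le\xi/(1-\xi)$,
$$G(1/L)+G(-1/L)\le0,\qquad-\frac{G(\pm L)}L\le\int_{\sigma_0}^{\sigma_1}\frac{d\sigma}{T(\sigma)-L}.$$
This proves (3.6). The proof of Theorem 3.1 i) now gives $\operatorname{type}(f)\ge\theta$.

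ii) We may assume $a^Tx=x_1$. Put
$$B(t)=t\Big(\int_{-\infty}^t\frac{\ell(\tau)-1-\log\ell(\tau)}{\tau^2}\,d\tau-E_0(\psi)\Big),\qquad W(x)=B(x_1)+\varepsilon\sqrt{1+|\bar x|^2},$$
and let $f=-e^W$. The function $B$ is differentiable and $|B(t)|\le E_0(\psi)|t|$, which gives the bound on the type. Also $tB'-B=\ell-1-\log\ell$ for $t\ne0$.

Let $y\in H$ and write $\ell=\ell(x_1)$, with $\ell(0)=1$. The square-root term of $W$ is convex, so
$$\delta W\le\Delta W+1+\log\ell-\ell\le\ell\,(e^{\Delta W}-1).$$
This is (3.11), that is, inequality (2.5) for $y\in H$. For the unshifted problem, the proof of Proposition 2.2 ii) uses (2.5) only for such $y$. Hence weak duality holds for every $X$. ∎

## 4. Final remarks

The bounds separate the four duals of Cambini and Carosi. Their theorem for $D_3$ and $D_4$ accepts $h(x)=\psi(x_1)$ together with $g=0$ and $f(x)=-|x|^2c_0$, for every $\psi$. The cost in growth appears when $h$ is moved into the dual objective.

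The following polynomial examples on $\mathbb R^n$ explain the hypotheses of Corollary 3.1.

- **Objectives depending on one linear form must be excluded.** The data $h=x_1+x_1^3$, $f=h\,c_0$ and $g=0$ satisfy $(W_1)$ and $(W_2)$ by Proposition 2.2 ii).

- **An equality constraint is needed.** Let $h=0$, $C=V=\mathbb R_+$, $g=-|x|^2$ and $f=-(|x|^2-1)^3-|x|^2$. Every Lagrangian is a function of $|x|^2$ with negative derivative, so it is pseudoconcave and $(W_1)$ holds. However, $f$ is not concave.

- **In the vector case the right-hand side cannot in general be fixed.** Let $C=\mathbb R^3_+$, $f=(x_1,x_2,-x_2)$, $g=0$ and $h=x_1+x_1^3$. Normalize $\alpha_f^Tc=1$. Primal and dual feasibility give
$$m_c(\Delta f)\le\min\{0,\ \alpha_hx_1(1+3x_1^2)\}\le\alpha_hh(x).$$
So weak duality holds for all $X$ and $c$ when $b_h=0$, although $h$ is not affine.

The bound of Theorem 3.3 is attained whenever $1<d(\psi)<\infty$. The constants $E(\psi)$ and $E_0(\psi)$ have been identified as infima, and we have not determined when they are attained.

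## Appendix - A Riccati equation

The next lemma is the classical disconjugacy argument (see Hartman (1964), Chapter XI). We include a proof because $k$ is only locally square integrable.

**Lemma A.1** *If $1<d<\infty$ and $d\ge d(\psi)$, then (3.9) has a locally absolutely continuous solution on $I$.*

*Proof.* The quadratic form $Q(\varphi)=\int[d\varphi'^2-(\varphi'+k\varphi/2)^2]$ is nonnegative on test functions. By density it is nonnegative on compactly supported $W^{1,2}$ functions. Its Euler system is
$$(d-1)\varphi'=\omega+\frac k2\varphi,\qquad(d-1)\omega'=-\frac k2\Big(\omega+\frac{dk}2\varphi\Big).$$
This is a linear system with locally integrable coefficients.

Suppose that a solution has $\varphi(t_1)=\varphi(t_2)=0$ with $t_1<t_2$, and put $\varphi_0=\varphi\mathbf 1_{[t_1,t_2]}$. The bilinear form of $Q$ satisfies $Q(\varphi_0,\xi)=[\omega\xi]_{t_1}^{t_2}$. Thus $Q(\varphi_0)=0$, and the Cauchy–Schwarz inequality gives $Q(\varphi_0,\xi)=0$ for all $\xi$. Then $\omega(t_1)=0$, and the solution is trivial. So in a nontrivial solution, $\varphi$ has at most one zero.

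Let $t_i\downarrow\inf I$. Take solutions with $\varphi_i(t_i)=0$ and $\varphi_i>0$ to the right of $t_i$, normalized so that $|(\varphi_i,\omega_i)|=1$ at a fixed point. A subsequence converges locally uniformly to a nontrivial solution with $\varphi\ge0$. At a zero of $\varphi$ we would have $\omega\ne0$, and the first equation, multiplied by its integrating factor, would make $\varphi$ change sign. Hence $\varphi>0$, and $Y=\omega/(d\varphi)$ solves (3.9). ∎

## Notes

1. Only closed balls $X$ are used here. So Theorem 3.1, Corollary 3.1 and Theorem 3.3 remain true if $(W_j)$ is required only for convex sets with nonempty interior. This is the setting of the strong duality theorem of Cambini and Carosi.
2. Inequality (2.5) says that $-q$ is invex with the kernel $\rho\,(y-x)$. Kernels of this form appear in Chew and Choo (1984) and Bector et al (1993). The proof of Proposition 2.2 ii) is the usual invexity argument.
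3. Inequality (3.7) resembles the estimate of Carleman (1933) for the growth of analytic functions. Dividing the test function by $Z$ in Lemma 3.1 is the logarithmic device familiar from Moser (1961).

## References

- Bector, C.R., Suneja, S.K. and Lalitha, C.S. (1993), Generalized B-vex functions and generalized B-vex programming, *Journal of Optimization Theory and Applications*, Vol. 76, pp. 561-576.
- Cambini, R. and Carosi, L. (2002), Duality in multiobjective optimization problems with set constraints, Report n. 233, Department of Statistics and Applied Mathematics, University of Pisa. Published in *Generalized Convexity, Generalized Monotonicity and Applications*, Springer, 2005.
- Carleman, T. (1933), Sur une inégalité différentielle dans la théorie des fonctions analytiques, *Comptes Rendus de l'Académie des Sciences de Paris*, Vol. 196, pp. 995-997.
- Chew, K.L. and Choo, E.U. (1984), Pseudolinearity and efficiency, *Mathematical Programming*, Vol. 28, pp. 226-239.
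- Craven, B.D. (2002), Global invexity and duality in mathematical programming, *Asia-Pacific Journal of Operational Research*, Vol. 19, pp. 169-175.
- Crouzeix, J.-P. (1977), *Contributions à l'étude des fonctions quasi-convexes*, Thèse d'État, Université de Clermont-Ferrand II.
- Hanson, M.A. (1981), On sufficiency of the Kuhn-Tucker conditions, *Journal of Mathematical Analysis and Applications*, Vol. 80, pp. 545-550.
- Hartman, P. (1964), *Ordinary Differential Equations*, Wiley, New York.
- Khanh, P.D. and Lassonde, M. (2014), Linear perturbations of quasiconvex functions and convexity, *American Mathematical Monthly*, Vol. 121; arXiv:1502.03897.
- Martin, D.H. (1985), The essence of invexity, *Journal of Optimization Theory and Applications*, Vol. 47, pp. 65-76.
- Mond, B. and Weir, T. (1981), Generalized concavity and duality, in *Generalized Concavity in Optimization and Economics*, edited by S. Schaible and W.T. Ziemba, Academic Press, New York, pp. 263-279.
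- Moser, J. (1961), On Harnack's theorem for elliptic differential equations, *Communications on Pure and Applied Mathematics*, Vol. 14, pp. 577-591.
- Páles, Zs. (2012), Characterization of segment and convexity preserving maps, arXiv:1212.1268.
- Wolfe, P. (1961), A duality theorem for non-linear programming, *Quarterly of Applied Mathematics*, Vol. 19, pp. 239-244.
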